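# How Far from Diagonal Can the Preconditioner Be? The Stability Threshold of Q-Learning and Its Smooth Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Na proved that the ordinary differential equation (ODE) $\dot x=D(F(x)-x)$ is globally exponentially stable when $F$ is an $\infty$-norm contraction and $D$ is positive diagonal. This paper determines how far the diagonal hypothesis can be relaxed. We study the preconditioner $KD$, which arises when Q-learning uses features with Gram matrix $K$. Let $\gamma$ be the discount factor, and let $\kappa$ bound the ratio between sampling probabilities. Up to absolute constants, the largest value of $\|K-I\|_\infty$ that guarantees convergence on every Markov decision process is
$$
\sqrt{\frac{1-\gamma}{2+\ln\min\{\kappa,\,1/(1-\gamma)\}}}.
$$
The known diagonal-dominance condition guarantees only the order $(1-\gamma)/\kappa$. Our stability proof contracts a modulus of continuity of the trajectory. The logarithm is shown to be necessary by a periodic orbit, which exists for each of the max, log-sum-exp, mellowmax, and Boltzmann operators. It is a nonlinear effect: for policy evaluation, the threshold is $(1+o(1))\sqrt{2(1-\gamma)}$ for every $\kappa$. Lyapunov functions that do not depend on the transition model already fail at the order $1-\gamma$.

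## 1 Introduction

Q-learning [14] is a basic algorithm of reinforcement learning, and its convergence is commonly derived from the stability of a limiting ODE [5]. In the tabular case this ODE is $\dot x=D(F(x)-x)$. Here $F$ is a Bellman operator, and the diagonal matrix $D$ lists the sampling probabilities. Lee and Na [11] showed that a single polynomial, $\sum_i(x_i-x_i^*)^{2p}/d_i$ with $p$ large, certifies stability for all contractions $F$ with a given factor. Their argument covers the max, log-sum-exp (LSE), and mellowmax operators, and it gives an error set for the Boltzmann operator.

A diagonal preconditioner means that updating one state–action pair leaves every other pair unchanged. With a linear parametrization $Q=\Phi\theta$, the preconditioner becomes $KD$ with $K=\Phi\Phi^\top$ [1]. Orthonormal features reproduce the tabular dynamics, while general features can cause divergence [3]. We locate the boundary between these two situations.

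Our main idea for stability is to compare the trajectory with itself at two different times. The off-diagonal part of $K$ enters the dynamics as a time derivative, and a slightly concave modulus of continuity absorbs it. For instability, we use the maximum over actions to turn short pulses into slow oscillations. Logarithmically many frequency bands then reinforce one another.

The contributions are as follows.

1. **Stability beyond diagonal preconditioning.** We prove exponential stability whenever $\|K-I\|_\infty$ is at most a constant multiple of the quantity in the abstract. This tolerance is independent of the dimension, and it does not tend to zero as $\kappa\to\infty$.
2. **A matching example.** At a larger constant multiple, the Q-learning ODE can fail to converge, even for deterministic transitions and a symmetric positive definite $K$. It can have a periodic orbit while policy evaluation is stable for every policy.
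3. **A limit on model-independent certificates.** No Lyapunov function that is independent of the transition model works beyond the order $1-\gamma$.
4. **Convergence of the stochastic algorithms.** In the stable range, the iterates converge almost surely for the contractive operators. For the Boltzmann operator they approach an explicit error set.

### 1.1 Related work

**Non-diagonal preconditioners:** The closest result is due to Achiam, Knight, and Abbeel [1, Theorem 2]. They control the expected update in the $\infty$-norm under the condition
$$(1+\gamma)\sum_{j\ne i}|K_{ij}|d_j\le(1-\gamma)K_{ii}d_i.$$
For a unit diagonal and the worst $D$, this requires $\|K-I\|_\infty\le(1-\gamma)/((1+\gamma)\kappa)$. Wu, Greenwald, and Parr [15] analyze over-parameterized policy evaluation, including the case of orthogonal features. Lee and Lim [10] give a sufficient condition for linear Q-learning in terms of the joint spectral radius of the instance. We know of no earlier matching bounds on the off-diagonal mass that is safe for all models.

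**Counterexamples:** Divergence with linear features goes back to Baird [3], and Mehta and Meyn [13] point out that periodic orbits may occur. Our examples use linearly independent, nearly orthonormal features, so every Q-function is representable and the approximation error plays no role.

**Inexact fixed-point iterations:** The two-time identity (2) below is the continuous-time form of an identity from the analysis of Krasnosel'skii–Mann iterations [2, 7, 6]. Bravo, Cominetti, and Pavez-Signé [6] show that an error made $t$ time units ago contributes $O(t^{-1/2})$ to the residual. This already suggests the scale $\sqrt{1-\gamma}$ when all coordinates have the same rate. Concave moduli are also a standard device in viscosity and coupling arguments [9, 8]. The new steps here are the treatment of unequal rates and the matching construction.

## 2 Preliminaries

### 2.1 Markov decision process

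We consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, transition probabilities $P$, expected rewards $R$, and discount factor $\gamma\in(0,1)$. Given $h:\mathbb R^{\mathcal A}\to\mathbb R$, its Bellman operator is
$$
F(Q)(s,a)=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,h(Q(s',\cdot)).
$$
We take $h$ to be the maximum $h_{\max}$ or one of the following operators with temperature $\lambda>0$:
$$
h_{\rm lse}(x)=\lambda\ln\sum_a e^{x_a/\lambda},\qquad
h_{\rm mm}(x)=h_{\rm lse}(x)-\lambda\ln|\mathcal A|,\qquad
h_{\rm bz}(x)=\frac{\sum_a x_ae^{x_a/\lambda}}{\sum_a e^{x_a/\lambda}}.
$$
All four are globally Lipschitz and satisfy
$$
h(x+c\mathbf 1)=h(x)+c,\qquad |h(x)-h_{\max}(x)|\le\lambda\ln|\mathcal A|. \tag{1}
$$
For the first three, $F$ is a $\gamma$-contraction in the $\infty$-norm. The identity in (1) is immediate, and the other facts are proved in [11]. We write $Q^*_{\max}$ for the fixed point associated with $h_{\max}$.

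### 2.2 Definitions

Throughout, $\|\cdot\|$ denotes the supremum norm or its induced operator norm. The matrix $D=\operatorname{diag}(d_i)$ has positive diagonal entries with $d_{\max}/d_{\min}\le\kappa$. Multiplying $D$ by a constant only rescales time, so we do not normalize it in the examples. Set
$$
\delta:=1-\gamma,\qquad \Lambda:=2+\ln\min\{\kappa,1/\delta\}.
$$
A **kernel** is a symmetric positive definite matrix with unit diagonal. A symmetric matrix with unit diagonal and $\|K-I\|<1$ is a kernel.

For $d>0$ and a bounded continuous function $f$, define the filter
$$
\mathcal L_df(t):=\int_0^\infty de^{-dv}f(t-v)\,dv .
$$
It has norm one and satisfies $(\mathcal L_df)'=d(f-\mathcal L_df)$. When $f$ is Lipschitz, this derivative also equals $\mathcal L_d\dot f$. Integrating the differential equation from $s$ to $s+\tau$ gives
$$
\mathcal L_df(s+\tau)-\mathcal L_df(s)=\int_0^\tau\!\!\int_0^\infty d^2e^{-d(\tau-u+v)}\,[f(s+u)-f(s-v)]\,dv\,du. \tag{2}
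$$

## 3 Stability of nonlinear ODE models under non-diagonal preconditioning

We study the finite-dimensional system
$$
\dot x_t=KD\bigl(F(x_t)-x_t\bigr),\qquad t\ge0. \tag{3}
$$
The first result treats contractions and their bounded perturbations together. It does not require $K$ to be symmetric.

**Theorem 1 (Non-diagonal stability).** *Let $F'$ be a $\gamma$-contraction in the $\infty$-norm with fixed point $x^*$. Let $F$ be globally Lipschitz with $\sup_x\|F(x)-F'(x)\|\le\eta$, where $\eta\ge0$. If*
$$
\|K-I\|\le\frac1{140}\sqrt{\frac{\delta}{\Lambda}}, \tag{4}
$$
*then every solution of (3) satisfies*
$$
\|x_t-x^*\|\le\frac{34\kappa}{\delta^2}\Bigl(e^{-\delta d_{\min}t/8}\,\|x_0-x^*\|+\eta\Bigr),\qquad t\ge0. \tag{5}
$$

See Appendix A for the proof. Taking $\eta=0$ gives global exponential stability, with an exponent of the same order as in the diagonal case.

For affine operators the logarithm disappears, and the leading constant can be found exactly.

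**Theorem 2 (Affine threshold).**

1. *If $\|A\|\le\gamma$ and $K$ is invertible with $\|I-K^{-1}\|<\sqrt{1-\gamma^2}$, then $KD(A-I)$ is Hurwitz for every positive diagonal $D$.*
2. *Suppose that $0<\varepsilon<1$ and $\gamma(1+\varepsilon^2)\sqrt{1-\varepsilon^2}>1$. Then there are a deterministic one-action MDP and a kernel with $\|K-I\|=\varepsilon$ for which (3), with $D=I$, has an exponentially growing solution.*

See Appendix B for the proof. Since $\|I-K^{-1}\|\le\|K-I\|/(1-\|K-I\|)$, the two parts place the threshold for policy evaluation at $(1+o(1))\sqrt{2\delta}$ as $\delta\to0$, uniformly in $\kappa$.

## 4 ODE model of Q-learning and its smooth variants

We now let $F$ be a Bellman operator and consider
$$
\dot Q_t=KD\bigl(F(Q_t)-Q_t\bigr). \tag{6}
$$
Under (4), the max, LSE, and mellowmax models are globally exponentially stable. By (1), the Boltzmann model approaches the ball of radius $34\kappa\gamma\lambda\ln|\mathcal A|/\delta^2$ around $Q^*_{\max}$. Our main construction shows that these conclusions fail without the logarithm in (4).

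**Theorem 3 (Periodic orbits).** *There is an absolute integer $m_0$ with the following property. Let $m\ge m_0$ be an integer, let $\delta\le m^{-7}$, and let $h$ be any of the four operators at any temperature. Then there are a deterministic MDP, a matrix $D$ with $d_{\max}/d_{\min}=m$, and a kernel with*
$$
\|K-I\|\le320\sqrt{\frac{\delta}{\ln m}}
$$
*such that (6) has a nonconstant periodic solution. The number of actions depends only on $m$ and $\gamma$, and the example can be chosen to make $\max_t\|Q_t-Q^*_{\max}\|$ arbitrarily large.*

See Appendix C for the proof. For large $m$, this kernel also satisfies part 1 of Theorem 2. Policy evaluation with the same $K$ and $D$ is then exponentially stable for every deterministic or randomized policy, although Q-learning has a periodic orbit.

To state the resulting threshold, fix $h\in\{h_{\max},h_{\rm lse},h_{\rm mm}\}$. Call $\varepsilon\in[0,1)$ *safe* if all solutions of (6) converge to the fixed point of $F$, for every finite MDP with discount factor $\gamma$, every $D$ with $d_{\max}/d_{\min}\le\kappa$, and every kernel with $\|K-I\|\le\varepsilon$. Let $\varepsilon^*(\gamma,\kappa)$ be the supremum of the safe values.

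**Theorem 4 (Stability threshold).** *There is an absolute constant $C$ such that, for all $\gamma\in(0,1)$ and $\kappa\ge1$,*
$$
\frac1{140}\sqrt{\frac\delta\Lambda}\ \le\ \varepsilon^*(\gamma,\kappa)\ \le\ C\sqrt{\frac\delta\Lambda}.
$$

See Appendix D for the proof. Uniform sampling therefore tolerates off-diagonal mass of order $\sqrt\delta$. Arbitrarily uneven sampling costs only a further factor of $\sqrt{\ln(1/\delta)}$.

The certificate of [11] is a function of the error that does not depend on the transition probabilities. The next result shows that no certificate with this property can prove Theorem 1.

**Theorem 5 (Limit of model-independent certificates).** *There is an absolute constant $C_1$ such that the following holds for all sufficiently small $\delta$. There are a kernel with $\|K-I\|=C_1\delta$ and three zero-reward MDPs, each with four states and one action, such that no radially unbounded function is nonincreasing along the solutions of all three ODEs (6) with $D=I$.*

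See Appendix E for the proof. For small $\delta$ this kernel satisfies (4), so each of the three ODEs is stable on its own.

## 5 Convergence analysis

Let the pairs $(s_k,a_k)$ be drawn independently from a positive distribution $d$, and draw a fresh $s_k'\sim P(\cdot\mid s_k,a_k)$ at each step. Let $e_{s,a}$ be the coordinate vector of $(s,a)$. Written in terms of Q-values, linear Q-learning with Gram matrix $K$ is
$$
Q_{k+1}=Q_k+\alpha_kKe_{s_k,a_k}\bigl\{r(s_k,a_k,s_k')+\gamma h(Q_k(s_k',\cdot))-Q_k(s_k,a_k)\bigr\}. \tag{7}
$$

**Theorem 6 (Almost-sure convergence).** *Assume (4), $\alpha_k>0$, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2<\infty$. For the max, LSE, and mellowmax operators, $Q_k$ converges almost surely to the fixed point of $F$. For the Boltzmann operator, almost surely,*
$$
\limsup_{k\to\infty}\|Q_k-Q^*_{\max}\|\le\frac{34\kappa\gamma\lambda\ln|\mathcal A|}{\delta^2}.
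$$

See Appendix F for the proof.

## Conclusion

The diagonal hypothesis in the ODE analysis of Q-learning can be relaxed to off-diagonal mass of order $\sqrt{\delta/\Lambda}$, and no further. This range is wider than model-independent Lyapunov functions can certify. Under uneven sampling it is narrower than policy evaluation predicts. The counterexamples concern the ODE, and the constants in Theorems 1 and 3 are not optimized. The periodic example uses polynomially many actions in $1/\delta$, and we do not know whether the logarithm persists for a fixed number of actions.

## References

[1] J. Achiam, E. Knight, and P. Abbeel. Towards characterizing divergence in deep Q-learning. arXiv:1903.08894, 2019.

[2] J.-B. Baillon and R. E. Bruck. The rate of asymptotic regularity is $O(1/\sqrt n)$. In *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, Dekker, 1996.

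[3] L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

[4] V. S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

[5] V. S. Borkar and S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.* 38, 2000.

[6] M. Bravo, R. Cominetti, and M. Pavez-Signé. Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. arXiv:1705.09340, 2017.

[7] R. Cominetti, J. A. Soto, and J. Vaisman. On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. arXiv:1206.4195, 2012.

[8] A. Eberle. Reflection couplings and contraction rates for diffusions. *Probab. Theory Related Fields* 166, 2016.

[9] H. Ishii and P.-L. Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. *J. Differential Equations* 83, 1990.

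[10] D. Lee and H.-D. Lim. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021, 2026.

[11] D. Lee and H. Na. A smooth polynomial Lyapunov certificate for convergence of Q-learning and its smooth variants. arXiv:2404.14442.

[12] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.

[13] P. Mehta and S. Meyn. Optimistic training and convergence of Q-learning (extended version). arXiv:2602.06146, 2026.

[14] C. Watkins and P. Dayan. Q-learning. *Machine Learning* 8, 1992.

[15] Z. Wu, A. Greenwald, and R. Parr. A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning. arXiv:2501.01774, 2025.

# Appendix

## A Proof of Theorem 1

Put $G:=I-K^{-1}$ and $g:=\|G\|$. By (4) and the Neumann series, $g\le\frac1{139}\sqrt{\delta/\Lambda}$. Define
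$$
\beta:=\min\{1,\sqrt{40\delta\Lambda}\},\qquad \nu:=\beta d_{\max},\qquad
\phi(\tau):=\int_0^\tau(1+\nu u)^{-1/\Lambda}\,du .
$$
The function $\phi$ is increasing and concave, with $\phi(0)=0$ and $\phi'(0)=1$. Since $\Lambda\ge2$, we have $\phi'(u)\le(\tau/u)^{1/2}\phi'(\tau)$ for $0<u\le\tau$. Consequently,
$$
\frac{\tau}{1+d_{\max}\tau}\le\tau\phi'(\tau)\le\phi(\tau)\le2\tau\phi'(\tau). \tag{8}
$$
In view of (2), set
$$
T_d(\tau):=\int_0^\tau\!\!\int_0^\infty d^2e^{-d(\tau-u+v)}\phi(u+v)\,dv\,du .
$$

**Lemma 1 (Contraction of the modulus).** *For all $d\in[d_{\min},d_{\max}]$ and $\tau>0$,*
$$
\gamma T_d(\tau)+2g\,\phi(\min\{\tau,1/d\})\le(1-\delta/2)\,\phi(\tau).
$$

*Proof.* Let $\theta:=\min\{1,1/(d\tau)\}$, so that $\min\{\tau,1/d\}=\theta\tau$.

We first estimate $T_d$. Let $\xi_1,\xi_2$ be independent exponential variables of rate $d$, and put $Z:=(\tau-\xi_1+\xi_2)\mathbf 1\{\xi_1<\tau\}$. Then $T_d(\tau)=\mathbb E\phi(Z)$. Direct integration gives
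$$
\mathbb EZ=\tau,\qquad
\mathbb E(Z-\tau-1/d)_+=\frac{1-e^{-2d\tau}}{2ed}\ge\frac{1-e^{-2}}{2e}\,\theta\tau\ge0.15\,\theta\tau .
$$
Concavity gives, for every $z\ge0$,
$$
\phi(z)\le\phi(\tau)+\phi'(\tau)(z-\tau)-\bigl[\phi'(\tau)-\phi'(\tau+1/d)\bigr](z-\tau-1/d)_+ .
$$
Using $d\tau\le1/\theta$, $d/\nu\le1/\beta$, and Bernoulli's inequality, we also have
$$
\frac{\phi'(\tau+1/d)}{\phi'(\tau)}=\Bigl(1-\frac1{1+d\tau+d/\nu}\Bigr)^{1/\Lambda}\le1-\frac{\min\{\theta,\beta\}}{3\Lambda}.
$$
Taking expectations and applying (8) yields
$$
\frac{T_d(\tau)}{\phi(\tau)}\le1-\frac{\theta\min\{\theta,\beta\}}{40\Lambda}. \tag{9}
$$

For the second term, let $\bar\theta:=\max\{\theta,\beta\}$ and $y:=\nu\theta\tau$. Then $y\le\nu/d\le\beta\kappa$. Since $\beta\ge\delta$,
$$
\frac{1+y/\theta}{1+y}\le\frac{\bar\theta}{\theta}\cdot\frac{1+y/\beta}{1+y}
\le\frac{\bar\theta}{\theta}\min\{1+\kappa,1/\beta\}\le\frac{\bar\theta}{\theta}\,e^\Lambda .
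$$
Hence (8) gives
$$
\frac{\phi(\theta\tau)}{\phi(\tau)}\le2\theta\Bigl(\frac{1+y/\theta}{1+y}\Bigr)^{1/\Lambda}\le2e\bar\theta. \tag{10}
$$

We have $4eg\beta\le4e\sqrt{40}\,\delta/139\le\delta/2$. By (9) and (10), the left side of the lemma divided by $\phi(\tau)$ is therefore at most
$$
\gamma-\frac{\gamma\theta\min\{\theta,\beta\}}{40\Lambda}+\frac{\delta\bar\theta}{2\beta}.
$$
If $\theta\le\beta$, this is at most $\gamma+\delta/2=1-\delta/2$. If $\theta>\beta$, then $\beta^2=40\delta\Lambda<1$, so $\gamma>1/2$. In that case the subtracted term equals $\gamma\delta\theta/\beta$, which exceeds the last term. ∎

*Proof of Theorem 1.* Put $\mu:=\delta d_{\min}/8$, $q:=(1-\delta/8)^{-1}$, and
$$
\omega(s):=e^{-\mu s}\|x_0-x^*\|+\eta .
$$
We may assume $\omega>0$, since otherwise the solution stays at $x^*$. For $u,v\ge0$ and $d\ge d_{\min}$,
$$
e^{-dv}\omega(s-v)\le e^{-dv/q}\omega(s),\qquad \phi(u+qv)\le q\,\phi(u+v). \tag{11}
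$$

Extend the solution by $x_t=x_0$ for $t\le0$. Write $y_i(t):=F_i(x_t)$ and $w_i(t):=(Gx_t)_i$. For $t>0$, equation (3) reads $\dot x_i=d_i(y_i-x_i)+\dot w_i$. It follows that
$$
x_i=\mathcal L_{d_i}y_i+(I-\mathcal L_{d_i})w_i-b_i,\qquad
b_i(t):=\bigl(F_i(x_0)-x_{0,i}\bigr)e^{-d_i\max\{t,0\}}. \tag{12}
$$
Indeed, both sides agree for $t\le0$ and solve the same scalar linear equation for $t>0$.

Fix $T>0$ and define
$$
\Gamma:=\sup_{s<t\le T}\frac{\|x_t-x_s\|}{\omega(s)\phi(t-s)}.
$$
This is finite because $x$ is bounded and Lipschitz on $(-\infty,T]$. Fix $s<t\le T$ and a coordinate $i$, and write $\tau=t-s$ and $d=d_i$. We bound the increment of each term in (12) between $s$ and $t$.

*The operator term.* By assumption,
$$|y_i(s+u)-y_i(s-v)|\le\gamma\Gamma\omega(s-v)\phi(u+v)+2\eta .$$
Insert this into (2), apply (11), and substitute $v\mapsto qv$. The increment of $\mathcal L_dy_i$ is then at most
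$$
q^2\gamma\Gamma\omega(s)T_d(\tau)+2\omega(s)\min\{1,d\tau\}.
$$

*The off-diagonal term.* The increment of $w_i$ is at most $g\Gamma\omega(s)\phi(\tau)$. By (11), the increment of $\mathcal L_dw_i$ is at most $q$ times this bound. Alternatively, for $t'\in\{s,t\}$, (11) and Jensen's inequality give
$$
|(I-\mathcal L_d)w_i(t')|\le g\Gamma\int_0^\infty de^{-dv}\omega(t'-v)\phi(v)\,dv\le q^2g\Gamma\omega(s)\phi(1/d).
$$
Taking the better of the two estimates, the increment of $(I-\mathcal L_d)w_i$ is at most
$$2q^2g\Gamma\omega(s)\,\phi(\min\{\tau,1/d\}).$$

*The initial term.* We have $\|F(x_0)-x_0\|\le2\omega(0)$ and $\omega(0)e^{-d\max\{s,0\}}\le\omega(s)$. The increment of $b_i$ is thus at most $2\omega(s)\min\{1,d\tau\}$.

By (8), $\min\{1,d\tau\}\le2d_{\max}\phi(\tau)$. Adding the three bounds and applying Lemma 1 gives
$$
\Gamma\le q^2(1-\delta/2)\Gamma+8d_{\max}\le(1-\delta/4)\Gamma+8d_{\max}.
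$$
Therefore $\Gamma\le32d_{\max}/\delta$ for every $T$. Letting $t\downarrow s$ shows that $\|\dot x_s\|\le32d_{\max}\omega(s)/\delta$ for $s\ge0$. Finally, the contraction property of $F'$ gives
$$
\delta\|x_s-x^*\|\le\|F'(x_s)-x_s\|\le\|D^{-1}K^{-1}\dot x_s\|+\eta
\le\frac{32(1+g)\kappa}{\delta}\,\omega(s)+\omega(s).
$$
Since $32(1+g)+1\le34$, this proves (5). ∎

## B Proof of Theorem 2

*Part 1.* Let $G=I-K^{-1}$. Suppose that $KD(A-I)x=sx$ for a complex vector $x\ne0$ and some $s$ with $\operatorname{Re}s\ge0$. Then
$$(s+d_i)x_i=d_i(Ax)_i+s(Gx)_i .$$
At a coordinate where $|x_i|$ is maximal, the Cauchy–Schwarz inequality gives
$$
|s+d_i|\le\gamma d_i+\|G\|\,|s|\le\sqrt{\gamma^2+\|G\|^2}\,\sqrt{d_i^2+|s|^2}<|s+d_i|,
$$
which is a contradiction.

*Part 2.* Take states $u_j$ and $w_{j,b}$, where $j\in\mathbb Z_n$ and $1\le b\le B$. All rewards are zero. The transitions are $u_j\to u_{j+p_1}$ and $w_{j,b}\to u_{j+p_2}$. The nonzero off-diagonal entries of $K$ join $u_j$ and $w_{j,b}$ symmetrically, with value $\varepsilon/B$. Thus $K$ is a kernel with $\|K-I\|=\varepsilon$.

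Put $\zeta=e^{2\pi\mathrm i/n}$, $\zeta_1=\zeta^{p_1}$, and $\zeta_2=\zeta^{p_2}$. The vectors with $Q(u_j)=c_1\zeta^j$ and $Q(w_{j,b})=c_2\zeta^j$ form an invariant subspace. On this subspace the ODE has matrix
$$
\begin{pmatrix}1&\varepsilon\\ \varepsilon/B&1\end{pmatrix}
\begin{pmatrix}\gamma\zeta_1-1&0\\ \gamma\zeta_2&-1\end{pmatrix}.
$$
With $1/B$ replaced by zero, a number $s\ne-1$ is an eigenvalue exactly when
$$
1+s=\gamma\zeta_1+\gamma\varepsilon\zeta_2\,\frac{s}{1+s}. \tag{13}
$$
By hypothesis, the function $\gamma+\gamma\varepsilon|s|/|1+s|-|1+s|$ is positive at $s_0=\mathrm i\varepsilon/\sqrt{1-\varepsilon^2}$. It is negative at $s_0+r$ for large real $r$, so it vanishes at some $s$ with $\operatorname{Re}s>0$.

For this $s$, choose unit complex numbers $\zeta_1,\zeta_2$ so that both terms on the right of (13) have the argument of $1+s$. Then (13) holds. Now approximate $\zeta_1,\zeta_2$ by $n$th roots of unity and take $B$ large. By continuity, an eigenvalue with positive real part remains. ∎

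## C Proof of Theorem 3

The example is a feedback loop with three parts.

1. A maximum with zero creates a jump in the derivative of a periodic signal.
2. The kernel subtracts two delayed copies of this jump, which produces a short pulse. A maximum over weighted delays of the pulse approximates a prescribed sinusoid.
3. A long chain adds these sinusoids and recreates the original signal.

A fixed-point argument then closes the loop exactly.

All functions in this appendix are $2\pi$-periodic. The notation $o(1)$ refers to $m\to\infty$ and is uniform in all other variables.

### C.1 Parameters

Set
$$
J:=\sum_{k=1}^m\frac1k,\qquad M:=\frac1{4\delta J},\qquad N_k:=\lceil M/k\rceil,\qquad N:=\sum_{k=1}^mN_k .
$$
For large $m$ we have $M\ge m^6$. Hence $M/k\le N_k\le2M/k$ and $N\le2MJ=1/(2\delta)$, so $\gamma^N\ge1/2$.

Let $k_1\le\dots\le k_N$ be the list in which each $k\le m$ appears $N_k$ times. Define
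$$
d_l:=k_l\sqrt M,\qquad d_*:=m\sqrt M,\qquad
\varepsilon_0:=\frac{60}{J\sqrt M}=120\sqrt{\frac\delta J}.
$$
Write $\mathcal L_l$ and $\mathcal L_*$ for the filters with rates $d_l$ and $d_*$. The action set is $\mathbb Z_n$, where
$$
j:=\lceil\sqrt M\rceil,\qquad n:=m^2j,\qquad t_a:=\frac{2\pi a}{n},\qquad \sigma:=t_j=\frac{2\pi}{m^2}.
$$
These choices give
$$
m\sigma=o(1),\qquad \frac{d_*}{n}=o(1),\qquad \frac1{\sigma\sqrt M}=o(1),\qquad \varepsilon_0=o(1). \tag{14}
$$
Fix any amplitude $U>0$ satisfying
$$
U\ge m\,d_*\lambda\ln n/\varepsilon_0. \tag{15}
$$
Finally, for $|t|\le\pi$, define
$$
\chi(t):=\min\Bigl\{1,\frac{\max\{0,\ln(1/|t|)\}}{\ln m}\Bigr\},\qquad \psi(t):=\chi(t)\mathbf 1\{t>0\},
$$
with $\chi(0)=1$, and extend both periodically. On $(0,2\pi)$, the function $\psi$ is nonincreasing. It equals one on $(0,1/m]$ and zero on $[1,2\pi)$.

### C.2 Supporting lemmas

The effect of stage $l$ on the derivative of the chain's output is the operator
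$$
\mathcal T_l:=\gamma^{N-l+1}\frac{d}{dt}\,\mathcal L_*\mathcal L_N\cdots\mathcal L_{l+1}.
$$

**Lemma 2 (Chain estimates).** *We have $\sum_l\varepsilon_0\|\mathcal T_l\|/d_l\le1440$. Moreover, there are $m$-Lipschitz functions $f_l$ with values in $[1/2,1]$ such that*
$$
\sum_{l=1}^N\frac{\varepsilon_0}{d_l}\,\mathcal T_lf_l=\chi+o(1).
$$

*Proof.* The product of filters in $\mathcal T_l$ is convolution with the density of a sum of independent exponential variables. This density is log-concave and has variance
$$V_l=d_*^{-2}+\sum_{l'>l}d_{l'}^{-2}.$$
A log-concave density on the line with variance $V$ is bounded by $V^{-1/2}$ [12, Lemma 5.5]. It is unimodal, so its total variation is twice its supremum. Hence $\|\mathcal T_l\|\le2V_l^{-1/2}$.

If $k_l=k\le m/2$, then $V_l\ge\sum_{k<k'\le2k}k'^{-3}\ge1/(8k^2)$, which gives $\|\mathcal T_l\|/d_l\le6/\sqrt M$. If $k_l>m/2$, then $d_l\ge d_*/2$ and $V_l\ge(N-l+1)/d_*^2$, which gives $\|\mathcal T_l\|/d_l\le4/\sqrt{N-l+1}$. Therefore
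$$
\sum_l\frac{\|\mathcal T_l\|}{d_l}\le\frac{6N}{\sqrt M}+8\sqrt N\le24J\sqrt M .
$$
This proves the first claim.

For the second claim, let $k=k_l$. Then $k^2V_l\le1+2k^2\sum_{k'\ge k}k'^{-3}\le4$. A filter of rate $d$ multiplies $e^{\mathrm ikt}$ by a number of modulus $(1+k^2/d^2)^{-1/2}\ge e^{-k^2/(2d^2)}$. Thus $\mathcal T_l$ multiplies $e^{\mathrm ikt}$ by a number of modulus at least $k/(2e^2)$. It also annihilates constants.

We can therefore choose $f_l(t)=\frac34+A_l\cos(kt+\varphi_l)$ so that
$$
\frac{\varepsilon_0}{d_l}\mathcal T_lf_l=\frac{\cos kt}{JkN_k},\qquad
0\le A_l\le\frac{2e^2}{\varepsilon_0J\sqrt M}=\frac{e^2}{30}<\frac14 .
$$
Summing over $l$ gives $J^{-1}\sum_{k\le m}\cos(kt)/k$.

It remains to estimate this sum for $|t|\le\pi$. In the terms with $k\le1/|t|$, replacing the cosine by one changes $\sum_k\cos(kt)/k$ by $O(1)$, because $1-\cos kt\le k^2t^2/2$. The other terms contribute $O(1)$ by Abel summation, because sums of consecutive values of $\cos kt$ are bounded by $\pi/|t|$. Hence $\sum_{k\le m}\cos(kt)/k=\chi(t)\ln m+O(1)$. Since $J=\ln m+O(1)$, the claim follows. ∎

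Let $\mathcal C$ be the closed convex set of continuous functions $z$ satisfying
$$
\|z-U\mathcal L_*\psi\|\le U/10 .
$$
For $z\in\mathcal C$, define the pulse $p_l:=\mathcal L_l[z-z(\cdot-\sigma)]$ and its height $\hat p_l:=\max_tp_l(t)$.

**Lemma 3 (Synthesis from pulses).** *For large $m$ and every $z\in\mathcal C$, we have $\hat p_l\ge3U/4$ and*
$$
\max_{a\in\mathbb Z_n}f_l(t_a)\frac{p_l(t-t_a)}{\hat p_l}=f_l(t)+o(1).
$$

*Proof.* The function $\psi-\psi(\cdot-\sigma)$ equals one on $(0,\sigma)$ and takes values in $[-1,0]$ on $(\sigma,2\pi)$. The pulse $p_l$ is within $U/5$ of $U\mathcal L_l\mathcal L_*[\psi-\psi(\cdot-\sigma)]$.

The operator $\mathcal L_l\mathcal L_*$ averages over a positive delay with mean at most $2/\sqrt M$. By Markov's inequality and (14), this delay is smaller than $\sigma$ with probability $1-o(1)$. For large $m$, it follows that
$$
p_l(\sigma)\ge3U/4,\qquad p_l\le U/4\ \text{ on }[2\sigma,2\pi].
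$$
Also, $\|z-z(\cdot-\sigma)\|\le1.2U$, so $|\dot p_l|\le2.4Ud_*\le4d_*\hat p_l$.

For the upper bound, fix $t$ and $a$. If $t-t_a\in[0,2\sigma]$ modulo $2\pi$, the term indexed by $a$ is at most $f_l(t_a)\le f_l(t)+2m\sigma$. Otherwise it is at most $1/3$, which is less than $f_l(t)$.

For the lower bound, let $t^*\in[0,2\sigma]$ maximize $p_l$. Choose $a$ such that $t-t_a$ is within $\pi/n$ of $t^*$ modulo $2\pi$. The corresponding term is at least
$$(f_l(t)-3m\sigma)(1-4\pi d_*/n).$$
The claim now follows from (14). ∎

Although $z$ is only specified to within $U/10$, the error in Lemma 3 tends to zero. This is what will make $\mathcal C$ invariant.

### C.3 The MDP and the kernel

There is one absorbing state $o$. Every transition into $o$, including its self-loops, has reward $-\gamma h(\mathbf 0)$. For each $c\in\mathbb Z_n$, there is one copy of the following states.

| States in copy $c$ | Transitions | Diagonal entry of $D$ |
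|---|---|---|
| Chain states $(c,l)$, $1\le l\le N$ | Every action leads to $(c,l-1)$, where $(c,0):=o$. | $d_l$ |
| One gate state | Action $0$ leads to $(c,N)$ with reward $\rho$. The other actions lead to $o$. | $d_*$ |
| $B$ source states | Every action leads to the gate of copy $c$. | $d_*$ |

All other rewards are zero, and the entries of $D$ at $o$ equal $d_*$. Thus $d_{\max}/d_{\min}=m$. The integer $B\ge N$ and the reward $\rho$ are chosen below.

For $z\in\mathcal C$, set
$$
w_{l,a}:=\frac{\varepsilon_0Uf_l(t_a)}{\hat p_l}\in\Bigl(0,\tfrac43\varepsilon_0\Bigr].
$$
Let $K$ be the symmetric matrix with unit diagonal whose nonzero off-diagonal entries are as follows. The chain coordinate $((c,l),a)$ is joined

- to each of the $Bn$ source coordinates of copy $c+a$, with value $w_{l,a}/(Bn)$;
- to each of the $Bn$ source coordinates of copy $c+a+j$, with value $-w_{l,a}/(Bn)$.

A chain row of $K-I$ has absolute sum at most $\frac83\varepsilon_0$. A source row has absolute sum at most $\frac83\varepsilon_0N/B$. Hence
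$$
\|K-I\|\le\tfrac83\varepsilon_0\le320\sqrt{\delta/\ln m}<1,
$$
and $K$ is a kernel.

### C.4 The periodic solution

We look for a solution in which copy $c$ equals copy $0$ delayed by $t_c$. The coordinates at $o$ and the gate coordinates with $a\ne0$ are identically zero. Their equations hold because their Bellman residuals vanish and their rows of $K$ are rows of the identity.

In copy $0$, let $Q_{l,a}$ denote the chain coordinates and $X$ the gate coordinate with action $0$. Let $S$ be the common value of the source coordinates. Put
$$
Y_0:=0,\qquad Y_l:=h\bigl((Q_{l,a})_a\bigr),\qquad Y:=h(X,0,\dots,0),\qquad v_{l,a}:=d_l(\gamma Y_{l-1}-Q_{l,a}).
$$
Then (6) holds for all coordinates provided that
$$
\begin{aligned}
\dot Q_{l,a}&=v_{l,a}+w_{l,a}\bigl[z(t-t_a)-z(t-t_a-\sigma)\bigr],\\
\dot X&=d_*(\rho+\gamma Y_N-X),\\
\dot S&=d_*(\gamma Y-S)+b,
\end{aligned} \tag{16}
$$
and
$$
z=d_*(\gamma Y-S). \tag{17}
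$$
Here $b$ is the feedback from the chain to the sources that is forced by the symmetry of $K$:
$$
b(t):=\frac1{Bn}\sum_{l,a}w_{l,a}\bigl[v_{l,a}(t+t_a)-v_{l,a}(t+t_a+\sigma)\bigr].
$$

Given $z\in\mathcal C$, the equations (16) are solved successively by
$$
Q_{l,a}=\gamma\mathcal L_lY_{l-1}+\frac{w_{l,a}}{d_l}\,p_l(\cdot-t_a),\qquad
X=\rho+\gamma\mathcal L_*Y_N,\qquad
S=\gamma\mathcal L_*Y+\frac{\mathcal L_*b}{d_*}.
$$
We choose $\rho$ so that $X(0)=0$. It remains to satisfy (17), that is, to find a fixed point of
$$
\Psi(z):=d_*(\gamma Y-S)=\gamma d_*(I-\mathcal L_*)Y-\mathcal L_*b .
$$

**Lemma 4 (Invariance).** *If $m$ is large and $B$ is then chosen large enough, $\Psi(\mathcal C)\subset\mathcal C$.*

*Proof.* The term $\gamma\mathcal L_lY_{l-1}$ in $Q_{l,a}$ does not depend on $a$. By (1), (15), and Lemma 3,
$$
Y_l=\gamma\mathcal L_lY_{l-1}+\Delta_l,\qquad \Delta_l=\frac{\varepsilon_0U}{d_l}\bigl(f_l+o(1)\bigr).
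$$
Unrolling the recursion gives $\dot X=\sum_l\mathcal T_l\Delta_l$. The two claims of Lemma 2 now yield
$$
\|\dot X-U\chi\|\le\zeta U
$$
for some $\zeta\in(0,1)$ with $\zeta=o(1)$.

Let $X_+:=\max\{X,0\}$. The set $\{t\in(-\pi,\pi):\chi(t)>\zeta\}$ is an interval containing zero, and $X$ is strictly increasing on it. Since $X(0)=0$, we have $(X_+)'=\dot X\,\mathbf 1\{t>0\}$ almost everywhere on this interval. On the rest of the period, $|(X_+)'|\le|\dot X|\le2\zeta U$ and $0\le\psi\le\zeta$. Hence
$$
|(X_+)'-U\psi|\le3\zeta U\quad\text{almost everywhere}.
$$
By (1) and (15), $d_*\|Y-X_+\|=o(U)$. Using $d_*(I-\mathcal L_*)X_+=\mathcal L_*(X_+)'$ and $\gamma=1-o(1)$, we obtain
$$
\|\gamma d_*(I-\mathcal L_*)Y-U\mathcal L_*\psi\|=o(U).
$$
This is at most $U/20$ once $m$ exceeds an absolute constant.

The functions $v_{l,a}$ do not depend on $B$, and they are bounded uniformly over $z\in\mathcal C$. We can therefore choose $B\ge N$ such that $\|b\|\le U/20$ for all $z\in\mathcal C$. The two bounds give $\Psi(z)\in\mathcal C$. ∎

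*Proof of Theorem 3.* Every operation defining $\Psi$ is continuous in the supremum norm, since $\hat p_l\ge3U/4$. The function $Y$ is Lipschitz uniformly in $z$, because $h$ is Lipschitz and $|\dot X|\le2U$. Hence $\Psi(z)=\mathcal L_*(\gamma\dot Y-b)$ is bounded and Lipschitz, uniformly in $z$.

By the Arzelà–Ascoli theorem, $\Psi(\mathcal C)$ is relatively compact. Schauder's theorem and Lemma 4 then give a fixed point $z\in\mathcal C$.

Fix the constants $w_{l,a}$ and $\rho$ determined by this $z$. They specify one MDP and one constant kernel, for which (16) and (17) give a periodic solution of (6).

Since $\mathcal L_*\psi(\sigma)=1-o(1)$, we have $z(\sigma)\ge U/2$. At time $\sigma$, the Bellman residual of a source coordinate in copy $0$ is therefore at least $U/(2d_*)$. As $KD$ is invertible, the solution is nonconstant. Finally, (1) gives
$$
\frac U{2d_*}\le\|F(Q_\sigma)-Q_\sigma\|\le2\|Q_\sigma-Q^*_{\max}\|+\lambda\ln n .
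$$
The amplitude $U$ can be arbitrarily large, while $n$ and $d_*$ depend only on $m$ and $\gamma$. ∎

## D Proof of Theorem 4

The lower bound is Theorem 1 with $\eta=0$.

For the upper bound, choose an absolute constant $\delta_0\le m_0^{-7}$ such that part 2 of Theorem 2 applies with $\varepsilon=2\sqrt\delta$ whenever $\delta\le\delta_0$. There are three cases.

- If $\delta>\delta_0$, then $\sqrt{\delta/\Lambda}$ is bounded below by a positive absolute constant, and $\varepsilon^*\le1$.
- If $\delta\le\delta_0$ and $\kappa<m_0$, then $\Lambda$ is bounded. With one action all the operators $h$ coincide, so Theorem 2 gives $\varepsilon^*\le2\sqrt\delta$.
- If $\delta\le\delta_0$ and $\kappa\ge m_0$, apply Theorem 3 with $m=\lfloor\min\{\kappa,\delta^{-1/7}\}\rfloor\ge m_0$. The bound follows because $\Lambda\le2+7\ln(m+1)$. ∎

## E Proof of Theorem 5

Take the states $\{0,1,2,3\}$ and the matrix $K=I+\varepsilon(e_1e_2^\top+e_2e_1^\top)$. We work on the invariant subspace $Q(0)=0$, with coordinates $(x_1,x_2,x_3)$.

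The three MDPs are listed below, and all unlisted transitions are self-loops. The last column gives the limit of the time-$T$ flow as $T\to\infty$ when $\delta=0$.

| MDP | Transitions | Limit of the flow |
|---|---|---|
| 1 | $2\to3$ | $(x_1+\varepsilon(x_3-x_2),\,x_3,\,x_3)$ |
| 2 | $3\to1$ | $(x_1,\,x_2,\,x_1)$ |
| 3 | $1\to3,\ 2\to0$ | $(x_3,\,0,\,x_3)$ |

The transients decay at the rates $1$ and $1\pm\varepsilon$, so the limits are uniform over complex $|\varepsilon|\le1/4$.

Let $\Pi_T(\varepsilon,\delta)$ be the matrix obtained by running the three ODEs in order, each for time $T$. Then $\Pi_T(\varepsilon,0)$ converges uniformly to the map
$$
x\mapsto\bigl(x_1+\varepsilon(x_3-x_2)\bigr)(1,0,1),
$$
whose eigenvalues are $1+\varepsilon$, $0$, and $0$.

For large $T$, the matrix $\Pi_T(\varepsilon,0)$ therefore has exactly one eigenvalue $\ell_T(\varepsilon,0)$ within $1/2$ of one. This eigenvalue is simple and analytic in $\varepsilon$, and it converges uniformly to $1+\varepsilon$. By Cauchy's estimate, we can fix $T$ such that $\operatorname{Re}\partial_\varepsilon\ell_T(0,0)\ge1/2$.

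When $\varepsilon=\delta=0$, the pair $(x_1,x_3)$ evolves autonomously in all three MDPs, and $(1,1)$ is stationary. Hence $\ell_T(0,0)=1$. A simple eigenvalue is jointly analytic in the parameters, so for small $\varepsilon,\delta\ge0$,
$$
\operatorname{Re}\ell_T(\varepsilon,\delta)\ge1+\varepsilon/2-C'\delta-O(\varepsilon^2+\delta^2),
$$
where $C'>0$ is an absolute constant.

Take $\varepsilon=C_1\delta$ with $C_1=2C'+2$. For small $\delta$, the matrix $\Pi_T$ has spectral radius greater than one. Periodic switching among the three ODEs then has an unbounded real trajectory. A radially unbounded function that is nonincreasing along all three ODEs would keep this trajectory bounded, which is a contradiction. ∎

## F Proof of Theorem 6

We use two standard results on recursions $Q_{k+1}=Q_k+\alpha_k(f(Q_k)+\xi_{k+1})$. Both assume that $f$ is Lipschitz, that the step-sizes are as in the theorem, and that $\xi_{k+1}$ is a martingale difference with conditional second moment $O(1+\|Q_k\|^2)$.

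1. If $f(cQ)/c\to f_\infty(Q)$ locally uniformly as $c\to\infty$, and the origin is globally asymptotically stable for $\dot Q=f_\infty(Q)$, then the iterates are almost surely bounded [5, Theorem 2.1].
2. Almost surely bounded iterates converge almost surely to a compact invariant set of $\dot Q=f(Q)$, which may depend on the sample path [4, Chapter 2].

The recursion (7) has this form with $f(Q)=KD(F(Q)-Q)$. Independent sampling makes the noise a martingale difference, and (1) bounds it by a constant multiple of $1+\|Q_k\|$.

By (1), $f(cQ)/c$ converges uniformly to the vector field (6) for $h_{\max}$ with zero rewards. Theorem 1 shows that the origin is globally exponentially stable for this field. Hence the iterates are bounded and approach a compact invariant set.

For every $t$, each point of that set is the time-$t$ image of another point of the set. Letting $t\to\infty$ in (5) shows that the set lies within $34\kappa\eta/\delta^2$ of the fixed point of $F'$. For the three contractive operators, take $F'=F$ and $\eta=0$. For the Boltzmann operator, take $F'$ to be the max Bellman operator and $\eta=\gamma\lambda\ln|\mathcal A|$. ∎
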